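\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{assu}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\Large\bf Smoothness of the Value Function with Consumption-Wealth Utility and Borrowing Constraints in Segmented Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor holds $n$ wealth accounts. Each account trades its own risky assets under a wealth-dependent limit on long and short positions, and capital moves between accounts at a bounded speed. All $n$ volatilities can be set to zero, so the HJB equation is not uniformly elliptic in any direction. Utility depends on all consumption rates and all balances. It is monotone and satisfies growth, elasticity and non-satiation conditions, but it need not be concave or differentiable. We prove that the value function is $C^2$ wherever all balances are positive, provided that the joint covariance matrix is nonsingular and the risk premia of each market stay away from those explained by the portfolios chosen in the other markets. For polyhedral or ellipsoidal limits, this condition holds for almost all premia once every market has at least $(n-1)(n+4)/2$ assets. For two markets with volatility limits, and for two or more one-stock markets, it is also necessary for the smoothness of all monotone local solutions. The main tool is an interior one-sided second-derivative estimate for degenerate Bellman equations with Lipschitz data.
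\end{abstract}

\section{Introduction}

In the portfolio choice problem of Merton (1971), the optimal investment is read off from the second derivative of the value function. Outside the explicitly solvable cases, the existence of this derivative has to be proved. Bian, Miao, and Zheng (2011) prove it by duality for concave utilities of terminal wealth that need not be differentiable. Federico, Gassiat, and Gozzi (2015) treat utility from current wealth, a feature that appears in economic models such as Bakshi and Chen (1996).

Under a borrowing constraint, Zariphopoulou (1994) obtains smoothness for utility from consumption by showing that the HJB equation is in effect uniformly elliptic; see also Vila and Zariphopoulou (1997). Strulovici and Szydlowski (2015) give a general theorem for one-dimensional control problems with volatility bounded away from zero. Tian and Zhu (2022) allow a smooth, strictly concave utility of consumption and wealth together with a concave borrowing limit. They use ellipticity where the constraint binds and the Legendre transform, as in Xu and Yi (2016), where it does not.

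These results concern a single wealth variable. One variable is no longer enough when funds are split among managers who trade different asset classes (van Binsbergen, Brandt, and Koijen, 2008) and capital moves slowly between them (Duffie, 2010). With $n$ accounts and one independent stock in each, the equation in the unconstrained region has the form
\begin{equation}\label{eq:model}
\delta V=-\sum_{i=1}^n\theta_i\,\frac{V_{x_i}^2}{V_{x_ix_i}}+H(x,DV),\qquad \theta_i>0 .
\end{equation}
For $n\ge2$ the Legendre transform does not linearize the second-order term. Some accounts may be constrained at a point where others are not. Moreover, a positive lower bound on the sum in (\ref{eq:model}) no longer prevents one of the $V_{x_ix_i}$ from being infinite. In related equations such singularities do occur: for $u_{11}\cdots u_{nn}=1$, Mooney and Savin (2019) prove an interior estimate in the plane and construct singular solutions in higher dimensions.

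Our first result (Theorem \ref{thm:smooth}) is a smoothness theorem for any number of accounts, with correlated returns. It requires one condition on the risk premia: in each market they must stay away from those produced by a linear factor model whose factors are the portfolios chosen in the other markets. Under this condition the value function is $C^2$ on the open orthant, and the optimal risky position of every account is locally bounded away from zero. The utility function is monotone and satisfies growth, elasticity and non-satiation conditions. Concavity and differentiability are not required of it, or of the borrowing limits.

As in Zariphopoulou (1994), the aim is to show that small positions are never used. The new ingredient is an interior estimate (Theorem \ref{thm:estimate}). It bounds a pure second derivative $v_{ee}$ from below, for a convex equation with Lipschitz data, as soon as the ellipticity in the direction $e$ decays no faster than $|v_{ee}|^{-2}$. No ellipticity is needed in the other directions. The exponent $2$ cannot be increased, and it is exactly the exponent that a risk premium produces.

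Our second result describes the markets to which the theorem applies. The condition holds if every market has a nonzero alpha relative to the common factors. For any nonsingular covariance matrix and semialgebraic position limits, it holds for almost all premia once each market has at least $(n-1)(n+4)/2$ assets (Theorem \ref{thm:generic}). Some condition is needed, since two accounts with nonzero premia and a concave utility can have a kinked value function. For two markets with volatility limits, and for one-stock markets, our condition is necessary and sufficient for the smoothness of all monotone local solutions (Theorem \ref{thm:sharp}).

The classical bounds for degenerate Bellman equations derive second derivatives of the solution from second derivatives of the data; see Krylov (1980), Ishii and Lions (1990), and, in Hilbert spaces, de Feo, \'Swi\k{e}ch, and Wessels (2023). The partial regularity theorem of de Feo, Federico, and \'Swi\k{e}ch (2023) needs only Lipschitz data, but assumes locally uniform ellipticity in the directions concerned. Chen and Qian (2026) study concave singular control problems, including transaction cost models, in which risky holdings are state variables. Comparing a solution at three points goes back to Korevaar (1983) and Ishii and Lions (1990). A second difference with unequal steps, compared with a function of the distance between the endpoints and localized at the middle point, has recently been used for Hessian equations; see arXiv:2612.34014 and the work cited there. We use the same device. Our contribution to the method is the structure condition (F3) below, its treatment by a logarithmic barrier, and its verification in portfolio problems.

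Our regularity results are interior. We do not study the value function where an account is empty, or the shape of the regions where the constraints bind.

Section \ref{sec:model} sets up the model, and Section \ref{sec:smooth} states the smoothness theorem and the estimate behind it. Section \ref{sec:markets} examines the condition on the market. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Model Setup}\label{sec:model}

Let $B$ be a $d$-dimensional Brownian motion with its augmented natural filtration. There is a bond with interest rate $r\ge0$, and there are $n\ge1$ markets. Market $i$ contains $d_i\ge1$ risky assets, with constant excess returns $b_i\in\R^{d_i}$ and volatility matrix $\sigma_i\in\R^{d_i\times d}$, where $d=\sum_i d_i$. Write $b=(b_1,\dots,b_n)$ and $\Sigma_{ij}=\sigma_i\sigma_j^\top$. The joint covariance matrix $\Sigma=(\Sigma_{ij})$ is positive definite, with smallest eigenvalue $\underline\sigma$ and operator norm $\|\Sigma\|$.

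Account $i$ holds the amounts $\pi^i_t\in\R^{d_i}$ in the assets of market $i$. It pays for consumption at rate $c^i_t$ and sends funds to account $j$ at rate $\tau^{ij}_t$. Its balance satisfies
\begin{equation}\label{eq:wealth}
dX^i_t=\Big[rX^i_t+b_i\cdot\pi^i_t-c^i_t+\sum_j(\tau^{ji}_t-\tau^{ij}_t)\Big]dt+(\pi^i_t)^\top\sigma_i\,dB_t .
\end{equation}
Fix $\kappa\ge0$ and compact convex sets $K_i\subset\R^{d_i}$ with $0$ in their interiors, and put $K=\prod_iK_i$. A progressively measurable strategy $(c,\pi,\tau)$ belongs to ${\cal A}(x)$ if the following hold with $X_0=x$.

i) $X^i_t\ge0$ for all $i$ and $t$.

ii) $c^i\ge0$ is locally integrable, and $0\le\tau^{ij}_t\le\kappa X^i_t$.

iii) $\pi_t\in\Pi(X_t)$, where $\Pi(x)=\prod_i g_i(x)K_i$.

\noindent The constraints on the controls are understood $dt\otimes dP$-almost everywhere. The function $g_i$ is the borrowing limit of account $i$ and may depend on all balances. If $K_i$ is the unit $\ell^1$ ball, iii) limits the gross position. If $K_i=\{u:u^\top\Sigma_{ii}u\le1\}$, we call it a \emph{volatility limit}. The value function is
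\[
V(x)=\sup_{(c,\pi,\tau)\in{\cal A}(x)}\E\int_0^\infty e^{-\delta t}f(c_t,X_t)\,dt,\qquad x\in\cO:=(0,\infty)^n .
\]
We denote the coordinate vectors of $\R^n$ by $e_i$ and the symmetric $n\times n$ matrices by $\Sn$.

\begin{assu}\label{as:pref}
\begin{enumerate}
\item $f:[0,\infty)^n\times[0,\infty)^n\to[0,\infty)$ is continuous, nondecreasing in each argument and not identically zero. For some $M>0$ and $0<\gamma<1$,
\[
f(c,x)\le M(1+|c|^\gamma+|x|^\gamma),\qquad \delta>r\gamma+\frac{\gamma\, b^\top\Sigma^{-1}b}{2(1-\gamma)} .
\]
\item (Bounded elasticity.) For some $k>0$, $f(\theta c,\theta x)\ge\theta^kf(c,x)$ for all $0<\theta\le1$.
\item (Non-satiation.) For each $R$ there is $m_R>0$ such that, for all $i$, all $|c|,|x|\le R$ and all $0\le s\le1$,
\[
f(c+rse_i,x+se_i)\ge(1+m_Rs)f(c,x).
\]
\item Each $g_i:[0,\infty)^n\to[0,\infty)$ is continuous, nondecreasing in each argument and positive on $\cO$, and $g_i(\theta x)\ge\theta g_i(x)$ for all $0<\theta\le1$.
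\end{enumerate}
\end{assu}

Nonnegative concave functions satisfy the scaling inequalities in parts 2 and 4, with $k=1$. A concave $f$ satisfies part 3 if $f(c+re_i,x+e_i)>f(c,x)$ everywhere.

For $y\in\R^n$ and $Q\in\Sn$ define
\begin{align*}
J(\pi;y,Q)&=\sum_i y_i\,b_i\cdot\pi_i+\frac12\sum_{i,j}Q_{ij}\,\pi_i^\top\Sigma_{ij}\pi_j,\qquad
G(x,y,Q)=\max_{\pi\in\Pi(x)}J(\pi;y,Q),\\
H(x,y)&=\sup_{c\ge0}\{f(c,x)-c\cdot y\}+r\,x\cdot y+\kappa\sum_{i,j}x_i(y_j-y_i)^+ .
\end{align*}
The HJB equation is
\begin{equation}\label{eq:HJB}
\delta V=G(x,DV,D^2V)+H(x,DV).
\end{equation}
The condition on the market involves only $b$, $\Sigma$ and $K$.

\begin{assu}\label{as:market}
There is $a>0$ with the following property. For every $i$, every $y\in(0,\infty)^n$ and every $Q\in\Sn$, the maximum of $J(\cdot\,;y,Q)$ over $\{u\in K:u_i=0\}$ is attained at some $u$ such that
\begin{equation}\label{eq:alpha}
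\dist\big(b_i,\ \spn\{\Sigma_{ij}u_j:j\ne i\}\big)\ge a .
\end{equation}
\end{assu}

Here $u_j$ is the portfolio that account $j$ chooses in a static problem in which market $i$ is closed. The vector $\Sigma_{ij}u_j$ lists the covariances of the assets of market $i$ with this portfolio. Thus (\ref{eq:alpha}) says that a cross-sectional regression of the premia $b_i$ on these covariances leaves a pricing error of at least $a$. For $n=1$ the assumption means $b\ne0$.

\section{Smoothness property of the value function}\label{sec:smooth}

Let $O\subset\cO$ be open. We call $v$ a \emph{monotone solution} in $O$ if it is a viscosity solution of (\ref{eq:HJB}) there and, for every closed ball in $O$, there are constants $0<\underline y\le\overline y$ such that
\begin{equation}\label{eq:slopes}
\underline y\,s\le v(x+se_i)-v(x)\le\overline y\,s
\end{equation}
for all $i$, whenever $s\ge0$ and both points lie in the ball.

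\begin{theorem}\label{thm:smooth}
Let Assumptions \ref{as:pref} and \ref{as:market} hold.
\begin{enumerate}
\item[(a)] $V\in C^2(\cO)$, its second derivatives are H\"older continuous on each compact subset of $\cO$, and (\ref{eq:HJB}) holds at every point of $\cO$.
\item[(b)] For each compact subset of $\cO$ there is $\epsilon>0$ such that, at every point $x$ of this set, every maximizer $\pi$ in $G(x,DV(x),D^2V(x))$ satisfies $|\pi_i|\ge\epsilon$ for all $i$.
\end{enumerate}
The same conclusions hold in $O$ for every monotone solution in an open set $O\subset\cO$.
\end{theorem}

The proof has three parts. The first is static. It shows that hedging demand cannot cancel the speculative demand of an account. We write $s^-=\max(-s,0)$ and $1/0=\infty$.

\begin{lemma}\label{lem:static}
Let Assumptions \ref{as:pref} and \ref{as:market} hold, and let $x,y\in(0,\infty)^n$ and $Q\in\Sn$. Suppose that $g_i(x)K_i$ contains the closed ball of radius $\varrho>0$ about $0$. Then every maximizer $\pi$ in $G(x,y,Q)$ satisfies
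\[
|\pi_i|\ge\min\Big\{\varrho,\ \frac{a\,y_i}{\|\Sigma\|\,Q_{ii}^-}\Big\}.
\]
\end{lemma}

No entry of $Q$ other than $Q_{ii}$ appears in this bound. The ellipticity in the direction $e_i$ is therefore at least of order $|V_{x_ix_i}|^{-2}$ when $V_{x_ix_i}$ is very negative. The second part of the proof shows that this much ellipticity is enough to bound $V_{x_ix_i}$ from below. Put
\[
\omega(s)=\frac1{\max(1,s)},\qquad s\in\R ,
\]
and write $Q_{ee}=e^\top Qe$.

\begin{theorem}\label{thm:estimate}
Let ${\cal B}_\rho\subset{\cal B}_{4\rho}$ be concentric open balls in $\R^n$ of radii $\rho$ and $4\rho$. Let $e$ be a unit vector and $\lambda,\Lambda>0$. Let $v$ be a $\Lambda$-Lipschitz viscosity solution of $F(x,Dv,D^2v)=0$ in ${\cal B}_{4\rho}$. Let $P\subset\R^n$ contain the gradient, at the contact point, of every $C^2$ function touching $v$ from above or below. Assume the following for all $x,x'\in{\cal B}_{4\rho}$.
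\begin{enumerate}
\item[(F1)] $F(x,\cdot,\cdot)$ is convex on $\R^n\times\Sn$, and
\[
|F(x,y,Q)-F(x,y',Q')|\le\Lambda(|y-y'|+\|Q-Q'\|).
\]
\item[(F2)] If $y\in P$ and $F(x,y,Q)\le0$, then $F(x',y,Q)\le\Lambda|x-x'|$.
\item[(F3)] If $y\in P$ and $Q\le Q'$, then
\[
F(x,y,Q')-F(x,y,Q)\ge\lambda\big[\omega(-Q'_{ee})-\omega(-Q_{ee})\big].
\]
\end{enumerate}
Then there is a constant $C$, depending only on $\lambda$, $\Lambda$ and $\rho$, such that
\[
v(x+se)+v(x-se)-2v(x)\ge-Cs^2\qquad\text{for } x\in{\cal B}_\rho,\ 0<s\le\rho .
\]
\end{theorem}

Conditions (F2) and (F3) are both borderline. For $0<\theta<1$, let $v\in C^1(-1,1)$ satisfy $v''=-|x|^{-\theta}$ away from $0$. This Lipschitz function solves each of
\[
(-v'')^{-1}-|x|^\theta=0,\qquad (-v'')^{-1/\theta}-|x|=0,
\]
where the operators are continued by their tangent lines for $v''\ge-1$. So Lipschitz dependence on $x$ cannot be replaced by H\"older dependence, and $\omega$ cannot be replaced by a higher power of $\omega$.

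In the third part we insert the bound of Theorem \ref{thm:estimate} into Lemma \ref{lem:static}. Small positions can then be removed from the control set. The resulting equation is uniformly elliptic, and the classical theory applies to it.

Smoothness gives the feedback form of optimal strategies.

\begin{Prop}\label{prop:feedback}
Let Assumptions \ref{as:pref} and \ref{as:market} hold, and let $x\in\cO$. Until an account first reaches zero, any optimal strategy attains the maxima in (\ref{eq:HJB}) at $X_t$, $dt\otimes dP$-almost everywhere. If $f$ and the $g_i$ are concave, an optimal strategy exists. If in addition the $K_i$ are strictly convex, the maximizing portfolio $\pi^*(x)$ is unique and continuous on $\cO$.
\end{Prop}

\section{Characterization of the Market Condition}\label{sec:markets}

We first give two sufficient conditions for Assumption \ref{as:market}.

\begin{theorem}\label{thm:generic}
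\begin{enumerate}
\item[(a)] Assumption \ref{as:market} holds, for any $K$, if $b_i\notin\sum_{j\ne i}\operatorname{range}(\Sigma_{ij})$ for every $i$.
\item[(b)] Let $n\ge2$, let the $K_i$ be semialgebraic (for example, polytopes or ellipsoids), and let $d_i\ge(n-1)(n+4)/2$ for every $i$. Then, for every positive definite $\Sigma$, Assumption \ref{as:market} holds for all $b$ outside a closed Lebesgue null subset of $\R^d$.
\end{enumerate}
\end{theorem}

For part (a), suppose that different markets are correlated only through common factors, so that $\Sigma_{ij}=\beta_i\beta_j^\top$ for $i\ne j$. It is then enough that $b_i\notin\operatorname{range}(\beta_i)$, that is, that each market has a nonzero alpha. Part (b) places no restriction on the correlations. It requires three assets per market when $n=2$, and seven when $n=3$.

Smoothness can fail when the premia of one market are proportional to the covariances of its assets with the tangency portfolio of another:
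\begin{equation}\label{eq:capm}
b_i=\nu\,\Sigma_{ij}\Sigma_{jj}^{-1}b_j\qquad\text{for some } i\ne j \text{ and } \nu\in\R .
\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $n\ge2$, $b$, $\Sigma$ and $K$.
\begin{enumerate}
\item[(a)] Suppose that (\ref{eq:capm}) holds. Then there are data satisfying Assumption \ref{as:pref}, with $r=\kappa=0$, concave $f$ and constant $g_i$, for which (\ref{eq:HJB}) has a concave monotone solution in a ball that is not differentiable.
\item[(b)] Suppose that $n=2$ and that (\ref{eq:capm}) holds with $\nu<0$. Then there are data satisfying Assumption \ref{as:pref}, with $r=\kappa=0$, concave $f$ and affine $g_i$, for which the value function $V$ itself is not differentiable.
\item[(c)] Suppose either that $n=2$ and both accounts have volatility limits, or that $d_i=1$ for all $i$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] Assumption \ref{as:market} holds;
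\item[(ii)] no relation (\ref{eq:capm}) holds;
\item[(iii)] for all data satisfying Assumption \ref{as:pref}, every monotone solution in every open subset of $\cO$ is $C^2$.
\end{enumerate}
\end{enumerate}
\end{theorem}

When each market has one stock, (ii) says that all premia are nonzero and the stocks are uncorrelated. Thus an arbitrarily small correlation permits kinked local solutions in one-stock markets, whereas generic markets with many assets permit none. We do not claim that Assumption \ref{as:market} is necessary outside the two classes in (c).

\section{Examples and Implications}\label{sec:examples}

\subsection{Uncorrelated stocks}

Let $d_i=1$, $b_i>0$ and $K_i=[-1,1]$, and let $\Sigma$ be diagonal. Under Assumption \ref{as:pref}, $V$ is $C^2$ on $\cO$ for every $n$, and the maximizing portfolio is
\[
\pi_i^*(x)=\min\Big\{g_i(x),\ \frac{b_iV_{x_i}(x)}{\Sigma_{ii}\,V_{x_ix_i}(x)^-}\Big\}.
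\]
For $n=1$ we recover the smoothness assertion in Theorem 1 of Tian and Zhu (2022).\footnote{They allow unlimited short sales. Their value function is concave and strictly increasing, so it suffices to test it with $y>0$ and $Q\le0$, and then the maximizer lies in $[0,g(x)]$. It is therefore a monotone solution of (\ref{eq:HJB}) with $K=[-1,1]$.}

\subsection{Additive and multiplicative specifications}

The conditions on $f$ in Assumption \ref{as:pref} hold for
\[
f(c,x)=\Big(\sum_ic_i\Big)^{\gamma}+\sum_ix_i^{\gamma_i},\qquad 0<\gamma_i\le\gamma<1,
\]
and for $f(c,x)=\prod_ic_i^{p_i}x_i^{q_i}$ with positive exponents whose sum is less than one. Either may be combined with limits such as $g_i(x)=L_i+k_i\sum_jx_j$, with $L_i>0$ and $k_i\ge0$, under which every account serves as collateral for the others. These problems are not homogeneous, so scaling does not reduce their dimension.

\subsection{Kinked and S-shaped specifications}

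Let $r>0$ and $f(c,x)=\sum_i[c_i^\gamma+\phi_i(x_i)]$, where each $\phi_i\ge1$ is nondecreasing, Lipschitz, and constant for large $x_i$. The conditions on $f$ again hold. The $\phi_i$ may have convex parts, and kinks at reference levels. In a static problem, a concave kink can make an investor refuse a favorable risk (Segal and Spivak, 1990). Under the assumptions of Theorem \ref{thm:smooth} this cannot happen here. While all balances are positive, every account takes risk, including at its reference level.

\section{Conclusion}\label{sec:conclusion}

With several wealth accounts, an unexplained risk premium in each market can replace the assumption of uniform ellipticity. Under Assumptions \ref{as:pref} and \ref{as:market}, it forces every account to take risk and makes the value function a classical solution in the open orthant. The condition holds generically in large markets with semialgebraic limits, and it is sharp for local solutions in the two classes of Theorem \ref{thm:sharp}(c). Its necessity in general, and the geometry of the constrained regions, are left open.

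\renewcommand{\theequation}{A-\arabic{equation}}\setcounter{equation}{0}
\section*{Appendix: Proofs}

Our operators are nondecreasing in the Hessian. Accordingly, a continuous function $v$ is a viscosity solution of $F=0$ if $F(x,D\varphi(x),D^2\varphi(x))\ge0$ whenever a $C^2$ function $\varphi$ touches $v$ from above at $x$, and the reverse inequality holds whenever $\varphi$ touches from below. For (\ref{eq:HJB}) we take $F=G+H-\delta v$.

Let $A(\pi)\in\Sn$ have entries $\pi_i^\top\Sigma_{ij}\pi_j$, so that the quadratic part of $J$ is $\frac12\tr(A(\pi)Q)$. Applying $\Sigma\ge\underline\sigma I$ to the vectors $(\xi_1\pi_1,\dots,\xi_n\pi_n)$, $\xi\in\R^n$, gives
\begin{equation}\label{eq:A}
A(\pi)\ge\underline\sigma\,\operatorname{diag}(|\pi_1|^2,\dots,|\pi_n|^2).
\end{equation}

We also use the following observation. Suppose that $h\ge0$ is locally bounded on $\cO$ and that, for some $k>0$,
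\begin{equation}\label{eq:scale}
h(x')\ge\theta^kh(x)\qquad\text{whenever } x'\ge\theta x,\ 0<\theta\le1 .
\end{equation}
Taking $\theta=1-|x-x'|/\min_ix_i$ for nearby points shows that $h$ is locally Lipschitz. By Assumption \ref{as:pref}, this applies to $g_i$, and to $f(c,\cdot)$ uniformly for bounded $c$.

\begin{Prop}\label{prop:visc}
Under Assumption \ref{as:pref}, $V$ is finite and is a monotone solution in $\cO$.
\end{Prop}

\pf{Proof.}
{\bf Step 1: Moment bound.} Choose $\gamma'\in(\gamma,1)$ such that
\[
\delta>\delta':=r\gamma'+\frac{\gamma'\,b^\top\Sigma^{-1}b}{2(1-\gamma')}.
\]
The totals $W=\sum_iX^i$ and $\hat c=\sum_ic^i$ satisfy the usual budget equation in the market with all $d$ assets. For $\psi(w)=C_0w^{\gamma'}$ with $C_0\ge\max\{1,2/(\delta-\delta')\}$, maximizing over $\pi$ and $\hat c$ gives
\[
(rw+b\cdot\pi-\hat c)\psi'+\tfrac12\pi^\top\Sigma\pi\,\psi''+\hat c^{\gamma'}+w^{\gamma'}\le\delta'\psi+2w^{\gamma'}\le\delta\psi .
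\]
Apply It\^o's formula to $e^{-\delta t}\psi(W_t+\varepsilon e^{rt})$, localize, and let $\varepsilon\downarrow0$. For every feasible strategy,
\begin{equation}\label{eq:moment}
\E\int_0^\infty e^{-\delta t}(\hat c_t^{\gamma'}+W_t^{\gamma'})\,dt\le C_0W_0^{\gamma'} .
\end{equation}
Hence $V$ is locally bounded. Also, the expected utility earned on $\{\max(|c_t|,|X_t|)>R\}$ is $O(R^{\gamma-\gamma'})$ as $R\to\infty$, uniformly over strategies and bounded initial states. By parts 1 and 2 of Assumption \ref{as:pref}, $f>0$ when all its arguments are positive. The strategy $c=X$, $\pi=0$, $\tau=0$ then shows that $V>0$ on $\cO$.

{\bf Step 2: Slopes.} Let $(c,\pi,\tau)\in{\cal A}(x)$ have wealth $X$. For $0<\theta\le1$, the strategy $\theta(c,\pi,\tau)$ belongs to ${\cal A}(\theta x)$. For $\xi\ge0$, the strategy $(c+r\xi,\pi,\tau)$ belongs to ${\cal A}(x+\xi)$ and has wealth $X+\xi$. Hence $V$ satisfies (\ref{eq:scale}) and is locally Lipschitz.

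Let $V_0>0$ be the minimum of $V$ on a closed ball in $\cO$. Choose $R$ so that the tail in Step 1 is at most $V_0/2$ on this ball. If a strategy from a point $x$ of the ball has expected utility $U$, non-satiation gives
\[
V(x+se_i)\ge U+m_Rs\,(U-V_0/2),\qquad 0\le s\le1 .
\]
Taking the supremum yields $V(x+se_i)-V(x)\ge m_RV_0s/2$. This proves (\ref{eq:slopes}).

{\bf Step 3: Dynamic programming.} Let $T$ be the minimum of a constant and the exit time of $X$ from a closed ball in $\cO$ containing $x$. Then
\begin{equation}\label{eq:DPP}
V(x)=\sup_{{\cal A}(x)}\E\Big[\int_0^Te^{-\delta t}f(c_t,X_t)\,dt+e^{-\delta T}V(X_T)\Big].
\end{equation}
Indeed, conditionally on ${\cal F}_T$, the continuation of a feasible strategy is almost surely feasible from $X_T$ (see Claisse, Talay, and Tan, 2016, for this conditioning argument). So the utility of each strategy is at most the corresponding expectation in (\ref{eq:DPP}). Conversely, cover the ball by finitely many small disjoint cubes. When $X_T$ falls in a cube, continue with a nearly optimal strategy for its lower corner, shifted as in Step 2. This is feasible and does not lower that strategy's utility. Continuity of $V$ gives the reverse inequality.

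By (\ref{eq:slopes}), test functions have gradients in $(0,\infty)^n$ at contact points, and $G+H$ is finite and continuous for such gradients. The viscosity property now follows from (\ref{eq:DPP}) by the usual application of It\^o's formula; see Pham (2009, Section 4.3). \eop

\pf{Proof of Lemma \ref{lem:static}.}
Write $G=G(x,y,Q)$ and $h=\|\Sigma\|Q_{ii}^-$. Let $G^0$ be the maximum of $J$ over $\{\pi\in\Pi(x):\pi_i=0\}$. The substitution $\pi_j=g_j(x)u_j$ replaces $y_j$ by $g_jy_j$ and $Q_{jl}$ by $g_jg_lQ_{jl}$, and it does not change the span in (\ref{eq:alpha}). So, by Assumption \ref{as:market}, $G^0$ is attained at some $\pi^0$ at which the gradient of $J$ in $\pi_i$,
\[
q=y_ib_i+\sum_{j\ne i}Q_{ij}\Sigma_{ij}\pi_j^0,
\]
satisfies $|q|\ge ay_i$. Replacing $\pi_i^0=0$ by $sq/|q|$ gives
\begin{equation}\label{eq:lower}
G\ge G^0+ay_is-\tfrac12hs^2,\qquad 0\le s\le\varrho .
\end{equation}

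Let $\pi$ be a maximizer with $|\pi_i|<\varrho$. With the other components $\pi_{-i}$ fixed, $\pi_i$ is an interior maximum of a quadratic function. Therefore $Q_{ii}\le0$, the gradient in $\pi_i$ vanishes, and
\[
G-G^0\le J(\pi_i,\pi_{-i})-J(0,\pi_{-i})=-\tfrac12Q_{ii}\,\pi_i^\top\Sigma_{ii}\pi_i\le\tfrac12h|\pi_i|^2 .
\]
Together with (\ref{eq:lower}), this gives $ay_i\le hs$ for every $s\in(|\pi_i|,\varrho]$. Let $s\downarrow|\pi_i|$. \eop

\pf{Proof of Theorem \ref{thm:estimate}.}
Define the constants
\[
\beta=\frac{2\Lambda}{\rho^2},\quad C_1=2\Lambda(1+\beta\rho+\beta),\quad N=1+8\beta+\frac{C_1}{\lambda},\quad \varepsilon=e^{-2\Lambda N}\min\Big\{\rho,\frac1N\Big\}.
\]
Fix $x\in{\cal B}_\rho$, and put
\[
m(\ell)=\frac1N\log\Big(1+\frac\ell\varepsilon\Big),\qquad \chi(z)=\beta|z-x|^2 .
\]
For $|z-x|\le\rho$ and $0<s,t\le\rho$, write $\ell=s+t$ and $w=st/\ell$, and let
\[
\Psi(z,s,t)=v(z)-\frac t\ell\,v(z-se)-\frac s\ell\,v(z+te)-w\,[m(\ell)+\chi(z)] .
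\]
It suffices to show that $\Psi\le0$. Taking $z=x$ and $t=s$ then gives
\[
2v(x)-v(x-se)-v(x+se)\le s\,m(2s)\le\frac{2s^2}{N\varepsilon}.
\]
Suppose instead that $\sup\Psi>0$.

{\bf Step 1: The maximum is interior.} Since $v$ is $\Lambda$-Lipschitz,
\[
\Psi\le w\,[2\Lambda-m(\ell)-\chi(z)].
\]
As $w\le\min(s,t)$, the supremum is attained at a point $\hat\zeta$ with $s,t>0$. At this point $\chi(z)<2\Lambda$ and $m(\ell)<2\Lambda$. Hence
\begin{equation}\label{eq:small}
|z-x|<\rho,\qquad \varepsilon+\ell<\min\{\rho,1/N\},
\end{equation}
and $\hat\zeta$ is an interior point.

{\bf Step 2: Regularization.} For $\eta>0$ let
\[
v^\eta(z)=\sup_{z'\in{\cal B}_{4\rho}}\Big\{v(z')-\frac{|z-z'|^2}{2\eta}\Big\},\qquad
v_\eta(z)=\inf_{z'\in{\cal B}_{4\rho}}\Big\{v(z')+\frac{|z-z'|^2}{2\eta}\Big\}.
\]
We use the standard properties of these functions, together with the theorem of Alexandrov and the lemma of Jensen; see the Appendix of Crandall, Ishii, and Lions (1992). The functions $v^\eta$ and $-v_\eta$ are semiconvex, and $v^\eta,v_\eta\to v$ uniformly. For small $\eta$, if $v^\eta$ has a second-order expansion at $z\in{\cal B}_{3\rho}$, its gradient and Hessian there are those of a $C^2$ function touching $v$ from above at a point within $2\Lambda\eta$ of $z$. The same holds for $v_\eta$, with touching from below.

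Define $\Psi_\eta$ as $\Psi$, but with $v^\eta$ at $z$ and $v_\eta$ at $z-se$ and $z+te$. The weights $t/\ell$ and $s/\ell$ are smooth and positive, so $\Psi_\eta$ is semiconvex near $\hat\zeta$. By the theorems of Alexandrov and Fubini, all three second-order expansions exist for almost every $\zeta=(z,s,t)$.

The functions $\Psi_\eta-|\zeta-\hat\zeta|^4$ have local maximum points converging to $\hat\zeta$. Make each of them strict by subtracting a further fourth power. By Jensen's lemma, the nearby local maximum points of arbitrarily small linear perturbations form a set of positive measure. We can therefore choose $\zeta_\eta\to\hat\zeta$ at which the three expansions exist and
\begin{equation}\label{eq:jensen}
D\Psi_\eta=o(1),\qquad D^2\Psi_\eta\le o(1)I\qquad\text{as }\eta\to0 .
\end{equation}

From now on $(z,s,t)=\zeta_\eta$. Let $(y,Q)$, $(y^L,Q^L)$ and $(y^R,Q^R)$ be the gradients and Hessians of $v^\eta$ at $z$, of $v_\eta$ at $z-se$, and of $v_\eta$ at $z+te$. The three gradients lie in $P$. At points $z^0,z^L,z^R$ within $o(1)$ of $z$, $z-se$, $z+te$ respectively,
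\begin{equation}\label{eq:three}
F(z^0,y,Q)\ge0,\qquad F(z^L,y^L,Q^L)\le0,\qquad F(z^R,y^R,Q^R)\le0 .
\end{equation}
Put $\bar y=(ty^L+sy^R)/\ell$ and $\bar Q=(tQ^L+sQ^R)/\ell$.

{\bf Step 3: Moving the three points together.} The derivatives in $z$ in (\ref{eq:jensen}) give
\[
|y-\bar y|\le2\beta\rho w+o(1),\qquad Q\le Q':=\bar Q+(2\beta w+o(1))I .
\]
By (F2) and (\ref{eq:three}),
\[
F(z^0,y^L,Q^L)\le\Lambda s+o(1),\qquad F(z^0,y^R,Q^R)\le\Lambda t+o(1).
\]
Convexity gives $F(z^0,\bar y,\bar Q)\le2\Lambda w+o(1)$. The Lipschitz bound in (F1) then gives $F(z^0,y,Q')\le C_1w+o(1)$. Since $F(z^0,y,Q)\ge0$ and $w\le\ell/4$, condition (F3) yields
\begin{equation}\label{eq:key}
\lambda\big[\omega(-Q'_{ee})-\omega(-Q_{ee})\big]\le\frac{C_1\ell}{4}+o(1).
\end{equation}

{\bf Step 4: Moving one point at a time.} Let $\Theta=\Psi_\eta(\zeta_\eta)$, and consider
\[
\Gamma=\ell(\Psi_\eta-\Theta)=\ell\,v^\eta(z)-t\,v_\eta(z-se)-s\,v_\eta(z+te)-st\,[m(\ell)+\chi(z)]-\ell\Theta .
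\]
By (\ref{eq:jensen}), $D^2\Gamma\le o(1)I$ at $\zeta_\eta$. The second derivative of $\Gamma$ in $s$ is
\[
-tQ^L_{ee}-t\,[2m'(\ell)+sm''(\ell)].
\]
Since $m''<0$ and $t$ stays away from zero, $-Q^L_{ee}\le2m'(\ell)+o(1)$. Differentiating in $t$ gives the same bound for $-Q^R_{ee}$. Hence
\begin{equation}\label{eq:outer}
-Q'_{ee}\le2m'(\ell)+o(1).
\end{equation}

The direction $(e,1,-1)$ in $(z,s,t)$ moves the middle point and fixes the other two. With $\xi=(z-x)\cdot e$, the second derivative of $\Gamma$ in this direction is
\[
\ell Q_{ee}+2m(\ell)+2\chi(z)-4\beta(t-s)\xi-2\beta st .
\]
Because $\chi(z)\ge\beta\xi^2$, the sum of the last three terms is at least $-2\beta[(t-s)^2+st]\ge-2\beta\ell^2$. Hence
\begin{equation}\label{eq:middle}
-Q_{ee}\ge\frac{2m(\ell)}{\ell}-2\beta\ell-o(1).
\end{equation}

{\bf Step 5: Contradiction.} The function $\omega$ is nonincreasing and $1$-Lipschitz. Insert (\ref{eq:outer}) and (\ref{eq:middle}) into (\ref{eq:key}) and let $\eta\to0$. At $\hat\zeta$ we obtain
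\[
\omega(2m'(\ell))-\omega\Big(\frac{2m(\ell)}{\ell}\Big)\le\Big(2\beta+\frac{C_1}{4\lambda}\Big)\ell=\frac{(N-1)\ell}{4}.
\]
By (\ref{eq:small}), $2m'(\ell)>1$, so the first term equals $N(\varepsilon+\ell)/2$. The inequality $\log(1+u)\ge2u/(2+u)$, valid for $u\ge0$, gives
\[
\omega\Big(\frac{2m(\ell)}{\ell}\Big)\le\frac{\ell}{2m(\ell)}\le\frac N2\Big(\varepsilon+\frac\ell2\Big).
\]
Thus $N\ell/4\le(N-1)\ell/4$, which is impossible because $\ell>0$. \eop

\pf{Proof of Theorem \ref{thm:smooth}.}
By Proposition \ref{prop:visc}, it suffices to treat a monotone solution $v$ in an open set $O$. Fix a ball ${\cal B}_{4\rho}$ whose closure lies in $O$. By (\ref{eq:slopes}), all test gradients in this ball belong to $P=[\underline y,\overline y]^n$. Below, $C$ denotes constants that may depend on the ball, on $v$ and on the data.

By the growth bound on $f$, there is $\bar c$ such that, for $x\in{\cal B}_{4\rho}$ and $y\in P$, the supremum in $H$ may be restricted to $c\in[0,\bar c]^n$. Let $\bar H$ be the function so restricted, now defined for all $y\in\R^n$. Then $v$ is a viscosity solution of $F=0$, where
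\[
F(x,y,Q)=G(x,y,Q)+\bar H(x,y)-\delta v(x).
\]

{\bf Step 1: Conditions (F1) and (F2).} $F$ is a supremum of affine functions of $(y,Q)$ with bounded coefficients, so (F1) holds.

Let $y\in P$ and $F(x,y,Q)\le0$. Then $0\le G(x,y,Q)\le C$. Given $x'$, let
\[
\theta=\min\Big\{1,\ \min_j\frac{g_j(x)}{g_j(x')}\Big\}.
\]
Then $\theta\,\Pi(x')\subset\Pi(x)$ and $1\le\theta^{-1}\le1+C|x-x'|$. For $\pi\in\Pi(x')$,
\[
J(\pi;y,Q)=\theta^{-2}J(\theta\pi;y,Q)+(1-\theta^{-1})\sum_jy_j\,b_j\cdot\pi_j\le G(x,y,Q)+C|x-x'| .
\]
Since $\bar H(\cdot,y)$ and $v$ are Lipschitz, uniformly in $y\in P$, (F2) follows.

{\bf Step 2: Condition (F3).} By Lemma \ref{lem:static} there is $c_0>0$ such that, for $x\in{\cal B}_{4\rho}$ and $y\in P$, every maximizer in $G(x,y,Q)$ satisfies
\begin{equation}\label{eq:pi}
|\pi_i|\ge c_0\,\omega(-Q_{ii}),\qquad i=1,\dots,n .
\end{equation}
Let $\Delta=Q'-Q\ge0$ and $Q^u=Q+u\Delta$. The function $u\mapsto G(x,y,Q^u)$ is convex. If $\pi$ is a maximizer at $Q^u$, then by (\ref{eq:A}) and (\ref{eq:pi}) the right derivative at $u$ is at least
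\[
\tfrac12\tr(A(\pi)\Delta)\ge\tfrac12\underline\sigma\,c_0^2\,\omega(-Q^u_{ii})^2\Delta_{ii}.
\]
Also, $\frac{d}{du}\omega(-Q^u_{ii})\le\omega(-Q^u_{ii})^2\Delta_{ii}$ for almost every $u$. Integrating over $[0,1]$ gives (F3) for each $e=e_i$, with $\lambda=\underline\sigma c_0^2/2$.

{\bf Step 3: Removing small positions.} By Theorem \ref{thm:estimate}, every $C^2$ function $\varphi$ touching $v$ from above at $x\in{\cal B}_\rho$ has $\varphi_{x_ix_i}(x)\ge-C$ for all $i$. By (\ref{eq:pi}), there is $\epsilon>0$, independent of $x$ and $\varphi$, such that every maximizer in $G(x,D\varphi(x),D^2\varphi(x))$ has the form $\pi_i=g_i(x)u_i$ with
\[
u\in K^\epsilon:=\{u\in K:|u_i|\ge\epsilon\text{ for all }i\}.
\]
Take $\epsilon$ small enough that $K^\epsilon$ is nonempty, and let $G^\epsilon$ be the maximum of $J$ over these portfolios. Then $v$ is a viscosity solution in ${\cal B}_\rho$ of
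\begin{equation}\label{eq:elliptic}
G^\epsilon(x,Dv,D^2v)+\bar H(x,Dv)=\delta v .
\end{equation}
For tests from above this holds because $G^\epsilon=G$ at the contact point. For tests from below it holds because $G^\epsilon\le G$.

{\bf Step 4: Classical regularity.} We use the following theorem of Safonov (1989), which belongs to the Evans--Krylov theory. Consider in a ball the equation
\[
\sup_\iota\{\tr(A^\iota(x)D^2u)+\mu^\iota(x)\cdot Du+f^\iota(x)\}=\delta u .
\]
Suppose that the coefficients are bounded and Lipschitz, uniformly in $\iota$, and that the $A^\iota$ are uniformly positive definite. Then, for some $\alpha>0$ and any continuous boundary data, there is a solution that is locally $C^{2,\alpha}$ and continuous up to the boundary.

Equation (\ref{eq:elliptic}) has this form. Its index consists of $u\in K^\epsilon$, $c\in[0,\bar c]^n$ and the transfer rates $\tau^{ij}/x_i\in[0,\kappa]$. Uniform ellipticity follows from (\ref{eq:A}). Let $\tilde v$ be the solution equal to $v$ on $\partial{\cal B}_\rho$. At a positive interior maximum of $v-\tilde v$, the viscosity inequality would give $\delta\tilde v\ge\delta v$, a contradiction. A negative minimum is excluded in the same way. Hence $v=\tilde v$, which proves (a). Part (b) follows from Step 3 by a finite covering. \eop

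\pf{Proof of Proposition \ref{prop:feedback}.}
Take an optimal strategy, and let $T$ be the minimum of a constant and the exit time from a compact subset of $\cO$. By the conditioning argument for (\ref{eq:DPP}), the expectation in (\ref{eq:DPP}) along this strategy is at least $V(x)$. By It\^o's formula it equals $V(x)-\E\int_0^Te^{-\delta t}\Delta_t\,dt$, where $\Delta_t\ge0$ is the amount by which the controls fall short of the maximum in (\ref{eq:HJB}). So $\Delta=0$ almost everywhere on $[0,T]$. Exhausting $\cO$ proves the first assertion.

Now let $f$ and the $g_i$ be concave. Then ${\cal A}(x)$ is convex, expected utility is concave, and $V$ is concave. Take a maximizing sequence. The $g_i$ grow at most linearly, so Gronwall's inequality for total wealth bounds $(\pi,\tau)$ in $L^2$ and $c$ in $L^1$ on each finite time interval. By the theorems of Mazur and Koml\'os and a diagonal argument, we may pass to forward convex combinations $(c^{(l)},\pi^{(l)},\tau^{(l)})$ converging almost everywhere to some $(c,\pi,\tau)$, with the last two components also converging in $L^2$ on finite intervals.

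Let $X$ solve (\ref{eq:wealth}) with the limiting controls. Along a subsequence, Fatou's lemma applied to the consumption integral gives $X_t\ge\limsup_lX^{(l)}_t$ in each component. By monotonicity and continuity, the limit is feasible and $f(c,X)\ge\limsup_lf(c^{(l)},X^{(l)})$. The utilities are uniformly integrable by (\ref{eq:moment}), so the limit is optimal.

Finally, let $\pi$ and $\pi'$ be two maximizers at $x$, and let $Q=D^2V(x)\le0$. The concave function $J$ is constant on the segment between them, so $\tr(A(\pi-\pi')Q)=0$. By (\ref{eq:A}), $\pi_i=\pi_i'$ whenever $Q_{ii}<0$. If $Q_{ii}=0$, row $i$ of $Q$ vanishes. Then $\pi_i$ and $\pi'_i$ both maximize the nonzero linear form $\xi\mapsto b_i\cdot\xi$ over the strictly convex set $g_i(x)K_i$, and they are again equal. Continuity follows from uniqueness and the maximum theorem. \eop

\pf{Proof of Theorem \ref{thm:generic}.}
(a) The span in (\ref{eq:alpha}) lies in the fixed subspace $\sum_{j\ne i}\operatorname{range}(\Sigma_{ij})$, which has positive distance from $b_i$.

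(b) We use three facts about semialgebraic sets; see van den Dries (1998). Sets defined from them by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. Taking closures, or images under semialgebraic maps, does not increase dimension.

Fix $i$ and $(b_j)_{j\ne i}$. The maximization in Assumption \ref{as:market} does not involve $b_i$. It depends only on the parameter
\[
p=\big((y_j)_{j\ne i},\,(Q_{jl})_{j,l\ne i}\big),
\]
and its maximizers do not change when $p$ is multiplied by a positive number. After normalizing $\sum_{j\ne i}y_j=1$, the parameter set has dimension $n-2+n(n-1)/2$. Choose a semialgebraic maximizer $u(p)$, and let ${\cal C}$ be the closure in $\R^{d_i}$ of the set of all vectors
\[
\sum_{j\ne i}t_j\,\Sigma_{ij}u_j(p),\qquad t\in\R^{n-1}.
\]
Then
\[
\dim{\cal C}\le(n-1)+(n-2)+\frac{n(n-1)}2=\frac{(n-1)(n+4)}2-1<d_i ,
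\]
so ${\cal C}$ is null. If $b_i\notin{\cal C}$, then (\ref{eq:alpha}) holds for the index $i$ with $a=\dist(b_i,{\cal C})$.

The set of $b$ for which the condition fails for the index $i$ is semialgebraic. By Fubini's theorem it is null, so it has dimension less than $d$, and so does its closure. Take the union over $i$. \eop

\pf{Proof of Theorem \ref{thm:sharp}.}
In (a) and (b) we relabel so that $i=1$ and $j=2$. We take $r=\kappa=0$ and $f$ independent of $c$, so that $H(x,y)=f(x)$ for $y\ge0$. By (\ref{eq:A}), $J(\cdot\,;y,Q)$ is strictly concave when $Q$ is negative definite.

{\bf (a)} Put $s=x_1-1$. For $l=1,2$ define
\[
v^l(x)=(ls-Ns^2)e^{-\nu x_2}-\sum_{j\ge2}e^{-x_j},\qquad v=\min(v^1,v^2).
\]
Thus $v=v^2$ for $s\le0$ and $v=v^1$ for $s\ge0$, and $v$ has a kink on $\{s=0\}$. For $N$ large, both $v^l$ have positive first derivatives and negative definite Hessians on a small closed ball ${\cal B}\subset\cO$ centered at $(1,\dots,1)$.

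Let $G^l(x)$ be the unconstrained maximum of $J(\cdot\,;Dv^l(x),D^2v^l(x))$. This maximum and its maximizer are smooth on ${\cal B}$. Choose the constants $g_i$ so large that the maximizers are feasible. On $\{s=0\}$ we have $v^l_{x_1x_2}=-\nu v^l_{x_1}$ and $v^l_{x_j}=-v^l_{x_jx_j}=e^{-x_j}$ for $j\ge2$, and the other mixed derivatives vanish. By (\ref{eq:capm}), the first-order conditions there are solved, for both values of $l$, by
\[
\pi^*=(0,\ \Sigma_{22}^{-1}b_2,\dots,\Sigma_{nn}^{-1}b_n).
\]
Hence $G^1=G^2$ on $\{s=0\}$.

Set $f^l=\delta v^l-G^l$. For $\delta$ large, both $f^l$ are concave with positive first derivatives on ${\cal B}$, and $\partial_{x_1}(f^2-f^1)>0$. Since $f^1=f^2$ on $\{s=0\}$, the function $f_0=\min(f^1,f^2)$ equals $f^2$ for $s\le0$ and $f^1$ for $s\ge0$. So $v$ is a classical solution with utility $f_0$ where $s\ne0$.

On $\{s=0\}$, no smooth function touches $v$ from below. If $\varphi$ touches from above, its gradient is positive, its tangential gradient is that of $v$, and its tangential Hessian dominates that of $v$. Since $\pi_1^*=0$,
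\[
G(x,D\varphi,D^2\varphi)\ge J(\pi^*;D\varphi,D^2\varphi)\ge G^1(x)=\delta v(x)-f_0(x).
\]
Thus $v$ is a monotone solution in the interior of ${\cal B}$.

It remains to extend the utility. Let $\tilde f$ be the infimum of the tangent planes of $f^1$ and $f^2$ at points of ${\cal B}$. It is concave, strictly increasing, and equal to $f_0$ on ${\cal B}$. Choose $C$ with $\tilde f(0)+C>0$, and put
\[
f=\min\Big\{\tilde f+C,\ M\Big(1+\sum_i\sqrt{x_i}\Big)\Big\},
\]
with $M$ so large that $f=f_0+C$ on ${\cal B}$. Assumption \ref{as:pref} holds with $\gamma=1/2$, provided $\delta$ was chosen large enough. The required solution is $v+C/\delta$.

{\bf (b)} Let $q=\nu/(\nu-1)\in(0,1)$, so that $\nu=-q/(1-q)$. Choose $p>0$ with $\gamma:=2p+q<1$, and choose $\delta$ as in Assumption \ref{as:pref}. Put
\[
f^l(x)=x_1^{lp}x_2^q\quad(l=1,2),\qquad f=\min(f^1,f^2),\qquad \delta_0=\frac{q\,b_2^\top\Sigma_{22}^{-1}b_2}{2(1-q)}<\delta .
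\]
Take $g_i(x)=L(1+x_i)$. Then $f$ is concave and Assumption \ref{as:pref} holds.

Each $v^l=f^l/(\delta-\delta_0)$ has a negative definite Hessian. By (\ref{eq:capm}), the first-order conditions for $J(\cdot\,;Dv^l,D^2v^l)$ are solved, for both $l$, by
\[
\pi^*(x)=\Big(0,\ \frac{x_2}{1-q}\Sigma_{22}^{-1}b_2\Big),
\]
and the maximum is $\delta_0v^l$. Apply It\^o's formula to the nonnegative process $e^{-\delta t}v^l(X_t+\varepsilon(1,1))$ and let $\varepsilon\downarrow0$. This shows that $V\le v^l$ for $l=1,2$.

For $L$ large, the feedback $\pi^*$ with $c=0$ is feasible. It keeps the first balance constant and gives $\E(X_t^2)^q=x_2^qe^{\delta_0t}$, where $X^2$ is the second balance. Its utility is therefore $f(x)/(\delta-\delta_0)$. Hence
\[
V(x)=\frac{\min(x_1^p,x_1^{2p})\,x_2^q}{\delta-\delta_0},
\]
which has a kink along $x_1=1$.

{\bf (c)} Theorem \ref{thm:smooth} shows that (i) implies (iii), and part (a) shows that (iii) implies (ii). Assume (ii). Taking $\nu=0$ shows that every $b_i$ is nonzero. If all $d_i=1$, then (ii) forces $\Sigma$ to be diagonal, and Theorem \ref{thm:generic}(a) gives (i).

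If $n=2$ with volatility limits, the problem in Assumption \ref{as:market} is to maximize $y_jb_j\cdot u_j+\frac12Q_{jj}u_j^\top\Sigma_{jj}u_j$ subject to $u_j^\top\Sigma_{jj}u_j\le1$, where $j\ne i$. By the Cauchy--Schwarz inequality, every maximizer is a positive multiple of $\Sigma_{jj}^{-1}b_j$. The span in (\ref{eq:alpha}) is therefore the fixed subspace $\R\,\Sigma_{ij}\Sigma_{jj}^{-1}b_j$, which does not contain $b_i$. This proves (i). \eop

\begin{thebibliography}{99}
\bibitem{BC} Bakshi, G., and Z. Chen (1996). The spirit of capitalism and stock-market prices. \emph{American Economic Review} 86, 133--157.
\bibitem{BMZ} Bian, B., S. Miao, and H. Zheng (2011). Smooth value functions for a class of nonsmooth utility maximization problems. \emph{SIAM Journal on Financial Mathematics} 2, 727--747.
\bibitem{BBK} van Binsbergen, J., M. Brandt, and R. Koijen (2008). Optimal decentralized investment management. \emph{Journal of Finance} 63, 1849--1895.
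\bibitem{CQ} Chen, X., and S. Qian (2026). Regularity of concave singular control value functions. arXiv:2609.23028.
\bibitem{CTT} Claisse, J., D. Talay, and X. Tan (2016). A pseudo-Markov property for controlled diffusion processes. \emph{SIAM Journal on Control and Optimization} 54, 1017--1029.
\bibitem{CIL} Crandall, M., H. Ishii, and P.-L. Lions (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bulletin of the American Mathematical Society} 27, 1--67.
\bibitem{DFS} de Feo, F., S. Federico, and A. \'Swi\k{e}ch (2023). Optimal control of stochastic delay differential equations and applications to path-dependent financial and economic models. arXiv:2302.08809.
\bibitem{DSW} de Feo, F., A. \'Swi\k{e}ch, and L. Wessels (2023). Stochastic optimal control in Hilbert spaces: $C^{1,1}$ regularity of the value function and optimal synthesis via viscosity solutions. arXiv:2310.03181.
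\bibitem{vdD} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem{Du} Duffie, D. (2010). Asset price dynamics with slow-moving capital. \emph{Journal of Finance} 65, 1237--1267.
\bibitem{FGG} Federico, S., P. Gassiat, and F. Gozzi (2015). Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation. \emph{Finance and Stochastics} 19, 415--448.
\bibitem{Hess} \emph{Interior estimates for the 3-sum Hessian equation} (2026). Preprint, arXiv:2612.34014.
\bibitem{IL} Ishii, H., and P.-L. Lions (1990). Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{Journal of Differential Equations} 83, 26--78.
\bibitem{Ko} Korevaar, N. (1983). Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana University Mathematics Journal} 32, 603--614.
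\bibitem{Kr} Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.
\bibitem{Me} Merton, R. (1971). Optimum consumption and portfolio rules in a continuous-time model. \emph{Journal of Economic Theory} 3, 373--413.
\bibitem{MS} Mooney, C., and O. Savin (2019). Regularity results for the equation $u_{11}u_{22}=1$. \emph{Discrete and Continuous Dynamical Systems} 39, 6865--6876.
\bibitem{Ph} Pham, H. (2009). \emph{Continuous-time Stochastic Control and Optimization with Financial Applications}. Springer.
\bibitem{Sa} Safonov, M. V. (1989). On the classical solution of nonlinear elliptic equations of second order. \emph{Mathematics of the USSR-Izvestiya} 33, 597--612.
\bibitem{SeSp} Segal, U., and A. Spivak (1990). First order versus second order risk aversion. \emph{Journal of Economic Theory} 51, 111--125.
\bibitem{SS} Strulovici, B., and M. Szydlowski (2015). On the smoothness of value functions and the existence of optimal strategies in diffusion models. \emph{Journal of Economic Theory} 159, 1016--1055.
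\bibitem{TZ} Tian, W., and Z. Zhu (2022). Smoothness of the value function for optimal consumption model with consumption-wealth utility and borrowing constraint. arXiv:2210.01016.
\bibitem{VZ} Vila, J.-L., and T. Zariphopoulou (1997). Optimal consumption and portfolio choice with borrowing constraints. \emph{Journal of Economic Theory} 77, 402--431.
\bibitem{XY} Xu, Z. Q., and F. Yi (2016). An optimal consumption-investment model with constraint on consumption. \emph{Mathematical Control and Related Fields} 6, 517--534.
\bibitem{Za} Zariphopoulou, T. (1994). Consumption-investment models with constraints. \emph{SIAM Journal on Control and Optimization} 32, 59--85.
\end{thebibliography}

\end{document}
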